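# Exploration and the Distance to Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piermont and Teper show that an agent who tries one action per period does not reveal her infinite horizon exchangeable belief about the joint outcomes of all actions. We determine how robust this conclusion is over $N$ periods, for fixed finite sets of actions and outcomes. Call an exchangeable belief over $N$ periods *identified* if no other such belief has exactly the same observable margins. Let $\alpha$ be the fraction of the parameters of a one-period joint distribution that its margins leave free; for two binary actions, $\alpha=1/3$. Every belief can be made identified by altering the outcomes of $O(N^\alpha)$ periods, and this order is necessary when the belief comes from a prior with a density. For i.i.d. beliefs with full support, and for strongly exchangeable beliefs with probabilities bounded away from zero, the exact order of the expected number of alterations is $N^{\alpha/2}$. For two binary actions and a divisor $m\geq5$ of $N$, all beliefs whose joint outcome counts are multiples of $m$ are identified if and only if $N<m^3$.

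*Key words:* Bandit problems; finite exchangeability; identification; contemporaneous correlation.

## 1 Introduction

An agent who explores sees one outcome each period, that of the action she took. Her ranking of strategies therefore depends only on certain margins of her belief about what all the actions would have yielded. Piermont and Teper (2017) ask whether these margins determine an exchangeable belief. With an infinite horizon, and outside degenerate cases, they do not. Contemporaneous correlation can be changed, or removed altogether, without changing the value of any strategy. Yet their Example 1.A gives a two-period belief that is determined by its margins, correlation included.

One might expect that example to be an accident of a very short horizon. To see whether it is, we ask three questions. (i) Are there rich families of identified beliefs at every horizon? (ii) How much must a given belief be changed before it becomes identified? (iii) What remains unidentified after a smaller change?

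For (i), recall that an exchangeable belief over $N$ periods is a lottery over *urns*, where an urn lists how often each profile of outcomes occurs. With $K$ actions, a belief that is sure of the urn is identified by experiments of length $2\min\{K,\lfloor\log_2N\rfloor\}$, and this length cannot be reduced (Theorem 1). A belief that is unsure of the urn is identified whenever its possible urns are a few units apart in certain counts (Theorem 2). Up to a constant factor, such a belief can entertain as many urns as there are independent observable quantities.

To answer (ii), we measure a change of belief by the expected number of periods whose outcomes must be altered. Let $D$ be the number of outcome profiles, and let $r$ be the number of free parameters in the margins of a distribution over profiles. The answer is governed by
$$\alpha=1-\frac{r}{D-1}.$$
Every belief is within $O(N^\alpha)$ alterations of an identified one (Theorem 5). If the agent has a prior with a density, no smaller order will do (Theorem 4). For the strongly exchangeable processes of Piermont and Teper, with probabilities bounded away from zero, the exact order is $N^{\alpha/2}$.

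The lower bound also answers (iii). Start from any infinite exchangeable process with full support, and let $n\leq\sqrt N$ be sufficiently large. After fewer than $cn^\alpha$ alterations, even the joint law of the first $n$ periods is still unidentified. Thus non-identification survives a growing number of alterations, but it is always destroyed by altering a vanishing fraction of the periods.

**Example 1.** *There are two projects, each of which succeeds or fails, so that $D=4$, $r=2$ and $\alpha=1/3$. Suppose the agent regards them as independent fair coins, as in Example 2 of Piermont and Teper. The nearest identified belief differs from hers in an expected number of periods of order $N^{1/6}$. If instead she has a uniform prior over the joint distribution of the two coins, the order is $N^{1/3}$.*

**Example 2.** *Keep the two projects, and let $N$ be a multiple of $100$. The agent thinks in whole percentages: in every scenario she entertains, each of the four profiles occurs in a whole percentage of the periods. By Theorem 3, all such beliefs are identified if $N>1000$, and some are not if $N\leq1000$. The modeler need not assume that the agent thinks in this way, because her margins reveal that too.*

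**The Role of Counts.** The construction lets the last digits of a few counts carry a description of the whole urn. We first round the urn to a grid of mesh $R$. This leaves of order $R$ balls free, and we use them to write one of about $R^r$ labels into $r$ of the counts. The label must specify the remaining $D-1-r$ rounded coordinates, which take about $(N/R)^{D-1-r}$ values. The two numbers balance at $R=N^\alpha$. The main difficulty is that a rival belief need not respect the code. We exclude all rivals by a sequence of tests, each showing that a certain variance is zero.

**Organization.** Section 2 sets out the framework. Section 3 presents three families of identified beliefs. Section 4 gives the lower and upper bounds on the distance to identification. Section 5 comments on their interpretation and on earlier work. Section 6 contains the proofs.

## 2 The Finite Horizon Framework

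There are $K\geq2$ actions. Action $a$ has a finite set $S_a$ of at least two outcomes. A *profile* is an element of $S=\prod_aS_a$. Put
$$D=|S|,\qquad r=\sum_a(|S_a|-1),\qquad \alpha=1-\frac r{D-1}\in(0,1).$$
The horizon is $N\geq2$. Throughout, constants may depend on the outcome sets.

**Beliefs and Urns.** A *belief* is a distribution on $S^N$ that is invariant under permutations of the periods. An *urn* is a vector $u=(u_s)_{s\in S}$ of nonnegative integers, and its size is $|u|=\sum_su_s$. A belief amounts to drawing an urn of size $N$ and arranging its balls in uniformly random order. We therefore identify it with a distribution $\pi$ over urns of size $N$.

An infinite exchangeable process $\zeta$ is a mixture of i.i.d. processes under a *prior* $\theta$ on $\Delta(S)$. Its first $N$ periods form a belief, denoted $\zeta_N$. The process has *full support* if every finite sequence of profiles has positive probability, or equivalently, if $\theta$ charges the interior of $\Delta(S)$. It is *strongly exchangeable* if $\theta$ is concentrated on product distributions $p=\bigotimes_ap_a$.

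**Observable Processes.** Following Piermont and Teper, the modeler knows the law of the observed outcomes along every sequence of actions. These laws determine the value of every strategy, adaptive or not.

**Definition.** *For $k\leq N$, two beliefs are **$k$-equivalent** if they induce the same law of observed outcomes along every sequence of $k$ actions. They are **equivalent** if they are $N$-equivalent. A belief is **identified up to period $n$** if every equivalent belief gives the same joint law to the profiles of periods $1,\dots,n$. It is **identified** if this holds for $n=N$.*

Rival beliefs are required only to be exchangeable. They need not belong to any of the families considered below.

**Altering a Belief.** For urns of equal size, let $d(u,v)=\frac12\sum_s|u_s-v_s|$. For beliefs, let $d(\pi,\pi')$ be the minimum of $\mathbb E\,d(u,v)$ over couplings of $\pi$ and $\pi'$. This is also the least expected number of periods in which two coupled sequences of profiles differ. Indeed, sequences with urns $u$ and $v$ differ in at least $d(u,v)$ periods, and equality is attained by pairing common balls and shuffling the pairs.

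**Definition.** *$\Delta_n(\pi)$ is the infimum of $d(\pi,\pi')$ over beliefs $\pi'$ that are identified up to period $n$. The **distance to identification** is $\Delta_N(\pi)$.*

Clearly $\Delta_n(\pi)$ is nondecreasing in $n$.

## 3 Identified Beliefs

**Known Urns.** The belief in Example 1.A of Piermont and Teper is a single urn. Its identification is an instance of a general fact.

**Theorem 1.** *Let $L=\min\{K,\lfloor\log_2N\rfloor\}$, so that $2L\leq N$. A belief concentrated on one urn is $2L$-equivalent to no other belief, and in particular is identified. Some belief concentrated on one urn is $(2L-1)$-equivalent to another belief.*

*Proof.* In Section 6. ■

**Separated Urns.** Fix a reference profile $o$. List the $r$ pairs $(a,x)$ with $x\in S_a\setminus\{o_a\}$ as $(a_1,x_1),\dots,(a_r,x_r)$, where $a_1\leq\dots\leq a_r$. A profile $s\neq o$ is in *class $j$* if $j$ is the first index with $s_{a_j}=x_j$. Every class is nonempty. For $u\in\mathbb R^S$, let $\nu_j(u)$ be the sum of $u$ over class $j$, and let $\nu=(\nu_1,\dots,\nu_r)$.

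For two projects with failure as the reference outcome, $\nu_1$ counts the successes of the first project. The count $\nu_2$ records the periods in which only the second succeeds.

**Definition.** *A set of urns is **separated** if, for any two distinct members $u$ and $v$, the vectors $\nu(u)$ and $\nu(v)$ are distinct and differ by at least $2K+1$ in the first coordinate in which they differ.*

**Theorem 2.** *Every belief with separated support is identified.*

*Proof.* In Section 6. ■

**Remark 1.** *Choose one urn for each feasible value of $\nu$ in $(2K+1)\mathbb Z^r$. This gives a separated set whose cardinality is of order $N^r$, and the other $D-1-r$ coordinates of its members can be chosen freely. By Lemma 4 below, the support of an identified belief never has more than $(N+1)^r$ members.*

**Round Numbers.** With two binary actions, an ordinary grid suffices, and its threshold can be found exactly. Call an urn *$m$-round* if all its entries are multiples of $m$. Call a belief $m$-round if it is supported on such urns.

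**Theorem 3.** *Suppose there are two actions with two outcomes each, and let $m$ divide $N$.*

1. *If $m\geq5$, every belief equivalent to an $m$-round belief is $m$-round.*
2. *If $m\geq5$ and $N<m^3$, every $m$-round belief is identified.*
3. *If $N\geq m^3$, no belief whose support contains all $m$-round urns is identified.*

*Proof.* In Section 6. ■

The critical mesh, $N^{1/3}$, is much finer than the sampling fluctuations of the counts, which are of order $\sqrt N$.

## 4 The Distance to Identification

The first result strengthens non-identification. It applies to every belief near $\zeta_N$, whether or not that belief extends beyond period $N$.

**Theorem 4.** *Let $\zeta$ be an infinite exchangeable process with full support. There are $c>0$ and $n_0$, depending on $\zeta$, such that*
$$\Delta_n(\zeta_N)\geq c\,n^\alpha\qquad\text{whenever } n_0\leq n\leq\sqrt N.$$
*If the prior has a nonzero absolutely continuous part with respect to Lebesgue measure on $\Delta(S)$, the same holds whenever $n_0\leq n\leq N$.*

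*Proof.* In Section 6. ■

The second result shows where such strengthening must stop.

**Theorem 5.**

1. *There is a constant $C$ such that $\Delta_N(\pi)\leq CN^\alpha$ for every $N$ and every belief $\pi$.*
2. *Suppose $\zeta$ is i.i.d., or is strongly exchangeable with a prior under which all the probabilities $p_a(x)$ are at least some $\varepsilon>0$. Then $\Delta_N(\zeta_N)\leq C_\zeta N^{\alpha/2}$ for every $N$.*

*Proof.* In Section 6. ■

Taking $n=N$ and $n=\lfloor\sqrt N\rfloor$ in Theorem 4 gives matching bounds.

**Corollary 1.** *As $N\to\infty$, the largest distance to identification among all beliefs is $\Theta(N^\alpha)$. Moreover:*

1. *$\Delta_N(\zeta_N)=\Theta(N^\alpha)$ if the prior of $\zeta$ has a nonzero absolutely continuous part.*
2. *$\Delta_N(\zeta_N)=\Theta(N^{\alpha/2})$ if $\zeta$ is i.i.d. with full support, or is strongly exchangeable with probabilities bounded away from zero.*

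For $K$ binary actions the exponent is $\alpha=1-K/(2^K-1)$.

## 5 A Comment on Identification and Economic Content

Piermont and Teper draw two conclusions: the modeler cannot recover correlation, and the agent may ignore it. These respond differently to perturbation. Suppose $d(\pi,\pi')\leq R$, period payoffs lie in $[0,1]$, and the discount factor is $\delta<1$. Under the shuffled coupling, one of the first $t$ periods is altered with probability at most $tR/N$. The value of any strategy therefore changes by at most
$$\sum_{t\geq1}\delta^{t-1}\frac{tR}N=\frac{R}{N(1-\delta)^2}.$$
The alterations in Theorem 5 make the entire belief recoverable while changing these values by $O(N^{\alpha-1})$. So the advice to the agent remains approximately correct even where the conclusion for the modeler fails. Identification here uses exact knowledge of the margins, and we make no claim about estimation from noisy choices.

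Particular features of a belief can be cheaper to identify than the whole. Label the outcomes of each action $a$ by residues modulo $|S_a|$. Overwrite one uniformly chosen period so that each action's outcomes sum to zero. This property is observable, so all equivalent beliefs share it. Taking action $b$ in period 1 and action $a$ thereafter then reveals both of their period 1 outcomes. One alteration thus identifies every pairwise one-period law, and for two actions $\Delta_1\leq1$. We do not know whether $n^\alpha$ is the right order of $\Delta_n$ when $n$ grows much more slowly than the upper limits in Theorem 4.

**Related Literature.** The urn representation is classical; see Diaconis and Freedman (1980). The closest results on identification concern randomized experiments in finite populations, where periods become subjects and actions become treatments. Copas (1973) observed that the likelihood depends on the joint counts of potential outcomes; see also Ding and Miratrix (2019). Chen, Roth and Spiess (2026, Proposition 3.1) prove that, for two treatments and binary outcomes, distinct urns give distinct data distributions under one fixed completely randomized design. They also construct distinct priors over urns that the data cannot distinguish. We use all action sequences, as is natural for preference data. In exchange, we identify lotteries over urns against all rival lotteries, for arbitrary finite sets of actions and outcomes, and we find how densely the identified lotteries lie.

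Two specific ingredients are borrowed. Lemma 3 is due to Kahle (2010). The product over roots of unity in the proof of Theorem 3 is the equation of a coordinate-wise power of a hyperplane, as in Dey, Görlach and Kaihnsa (2020). We prove what we need of both. Leading monomials, checksums and the storage of information in low-order digits are standard devices.

## 6 Proofs

Introduce a variable $z_{a,x}$ for each action $a$ and outcome $x\in S_a$. For a profile $s$ and an urn $u$, put
$$\ell_s=\sum_az_{a,s_a},\qquad P_u=\prod_s\ell_s^{u_s},\qquad G_u=\prod_s(1+\ell_s)^{u_s}=\sum_{i\geq0}e_i(u),$$
where $e_i(u)$ is homogeneous of degree $i$. Thus $e_{|u|}(u)=P_u$, and $e_i(u)=0$ for $i>|u|$.

For a signed measure $\mu$ on urns, also put $F_\mu(X)=\sum_u\mu(u)X^u$. Here $X=(X_s)_{s\in S}$ is a second set of variables and $X^u=\prod_sX_s^{u_s}$.

**Lemma 1.** *Beliefs $\pi$ and $\pi'$ are $k$-equivalent if and only if $\mathbb E_\pi e_i(u)=\mathbb E_{\pi'}e_i(u)$ for all $i\leq k$. They are equivalent if and only if $\mathbb E_\pi P_u=\mathbb E_{\pi'}P_u$.*

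*Proof.* Associate with each history of $k$ action-outcome pairs the product of the corresponding variables. Now $k!\,e_k(u)$ is the sum of $\ell_{s^1}\cdots\ell_{s^k}$ over ordered choices of $k$ distinct balls, with profiles $s^1,\dots,s^k$. Hence the coefficient of a monomial in $e_k(u)/\binom Nk$ is the sum of the probabilities, under $u$, of the histories with that monomial. These histories are permutations of one another, so they are equally likely. It follows that $\mathbb E_\pi e_k(u)$ determines, and is determined by, the observable laws of length $k$. Those laws determine the shorter ones. ■

For $f\in\mathbb R^S$, a set $T$ of actions, and $x\in\prod_{a\in T}S_a$, write $f(T,x)=\sum_{s:\,s_T=x}f_s$. We call this a *marginal of order $|T|$*. The next lemma holds on any product of finite sets and for urns of any size.

**Lemma 2.** *Let $k\geq1$, let $u$ be an urn, and let $v$ be a random urn of the same size with $\mathbb Ee_i(v)=e_i(u)$ for all $i\leq2k$. Then, almost surely, all marginals of $v-u$ of order at most $k$ vanish. Moreover, all marginals of $\mathbb Ev-u$ of order at most $k+1$ vanish.*

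*Proof.* Put $\xi=v-u$ and consider the formal power series
$$\Gamma=G_v/G_u=\exp\Big(\sum_s\xi_s\log(1+\ell_s)\Big).$$
By assumption, $\mathbb E\Gamma-1$ has no terms of degree at most $2k$.

The marginal of $\xi$ of order zero vanishes. Suppose that all its marginals of order less than $j$ vanish almost surely, where $1\leq j\leq k+1$. Fix $(T,x)$ with $|T|=j$. Set $z_{a,x_a}=y_a$ for $a\in T$, and set all other variables to zero.

Consider a monomial involving exactly the variables indexed by $T'\subseteq T$. Its coefficient in $\log\Gamma$ is $\xi(T',x_{T'})$ times its coefficient in $\log(1+\sum_{a\in T}y_a)$. Only $T'=T$ contributes. Therefore $\log\Gamma=\gamma\Lambda$, where $\gamma=\xi(T,x)$ and $\Lambda$ is a nonrandom series whose lowest term is
$$(-1)^{j-1}(j-1)!\prod_{a\in T}y_a.$$
Consequently,
$$\mathbb E\Gamma-1=\mathbb E[\gamma]\Lambda+\tfrac12\mathbb E[\gamma^2]\Lambda^2+\cdots.$$
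Since $j\leq2k$, the terms of degree $j$ give $\mathbb E\gamma=0$. If $j\leq k$, the terms of degree $2j$ then give $\mathbb E\gamma^2=0$. Induction on $j$ proves both claims. ■

**Lemma 3** (Kahle, 2010). *If $f\in\mathbb R^S$ is nonzero and all its marginals of order at most $k$ vanish, then $f$ has at least $2^k$ positive entries and at least $2^k$ negative entries.*

*Proof.* The case $k=0$ is immediate. For $k\geq1$, choose two profiles in the support of $f$ and an action $a$ on which they differ. Their outcomes for $a$ give two nonzero slices of the form $f\cdot\mathbf 1\{s_a=x\}$, with disjoint supports. All marginals of order at most $k-1$ of each slice vanish. Apply the induction hypothesis to both slices. ■

**Proof of Theorem 1.** Let the law of $v$ be $2L$-equivalent to the point mass at $u$. By Lemmas 1 and 2, the marginals of $v-u$ of order at most $L$ vanish almost surely. If $L=K$, then $v=u$.

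Otherwise $N<2^{L+1}$. The vector $\mathbb Ev-u$ has vanishing marginals up to order $L+1$. It can be negative only on the support of $u$, which has at most $N$ elements. Lemma 3 gives $\mathbb Ev=u$. Hence $v$ is almost surely supported within the support of $u$, and so $v-u$ has fewer than $2^{L+1}$ nonzero entries. Lemma 3 with $k=L$ now gives $v=u$.

For sharpness, choose two outcomes for each of $L$ actions and fix the outcomes of the others. This defines a cube of $2^L\leq N$ profiles. Let $\chi$ equal $\pm1$ on the cube according to parity, and zero elsewhere. Let $u$ be an urn of size $N$ containing every profile of the cube. Then $u+\chi$ and $u-\chi$ are urns of size $N$.

On the cube, $\ell_s^i$ is a polynomial of degree at most $i$ in the $L$ binary coordinates. Thus $\sum_s\chi_s\ell_s^i=0$ for $i<L$, and $A=\sum_s\chi_s\log(1+\ell_s)$ has no terms of degree below $L$. It follows that
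$$\tfrac12(G_{u+\chi}+G_{u-\chi})=G_u\cosh A$$
agrees with $G_u$ through degree $2L-1$. Apply Lemma 1. ■

**Proof of Theorem 2.** Write $z_j=z_{a_j,x_j}$. For $1\leq j\leq r+1$, let $S^j$ consist of $o$ and the classes $j,\dots,r$. We prove the following claim by downward induction on $j$. By Lemma 1, the case $j=1$ gives the theorem.

*Claim. Let $\mu,\mu'$ be finite nonnegative measures on urns of one common size whose balls lie in $S^j$. If $\mu$ has separated support and*
$$\sum_u\mu(u)P_u=\sum_u\mu'(u)P_u,\tag{1}$$
*then $\mu=\mu'$.*

For $j=r+1$ there is only one such urn, and the claim is clear. Let $j\leq r$.

[Step 1: The largest count.] Set $z_j=t$, set the other variables of action $a_j$ to one, and set all remaining variables to zero. Then $P_u=t^{\nu_j(u)}$. So $\mu$ and $\mu'$ give the same mass to each value of $\nu_j$. If $\mu=0$, we are done. Otherwise let $M$ be the largest value with positive mass. Since $\nu_1,\dots,\nu_{j-1}$ vanish on these urns, separation implies that every other value with positive mass is at most $M-2K-1$.

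Return to general values of the variables. Write $u=u^0+u^1$, where $u^0$ consists of the balls in class $j$ and $u^1$ of those in $S^{j+1}$. Let $\tilde e_i(u^0)$ be $e_i(u^0)$ with $z_j$ set to zero. Then
$$P_u=P_{u^1}\sum_{i=0}^{\nu_j(u)}z_j^{\nu_j(u)-i}\,\tilde e_i(u^0),$$
and $P_{u^1}$ does not involve $z_j$. Comparing coefficients of $z_j^{M-i}$ in (1) yields
$$\sum_{u:\,\nu_j(u)=M}(\mu-\mu')(u)\,P_{u^1}\,\tilde e_i(u^0)=0,\qquad 0\leq i\leq2K.\tag{2}$$
For $i>M$ this identity holds trivially.

[Step 2: The balls outside class $j$.] Restrict $\mu$ and $\mu'$ to $\{\nu_j=M\}$. By separation, $u\mapsto u^1$ is injective on the support of the restricted $\mu$, and its image $V$ is separated. By (2) with $i=0$ and the claim for $j+1$, the two restricted measures have the same image under $u\mapsto u^1$.

[Step 3: The balls in class $j$.] Equation (2) now reads $\sum_{v\in V}P_vQ_{v,i}=0$, where
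$$Q_{v,i}=\sum_{u:\,u^1=v}(\mu-\mu')(u)\,\tilde e_i(u^0)$$
has degree at most $2K$. Order monomials lexicographically, with $z_1\succ\dots\succ z_r$ ahead of the variables $z_{a,o_a}$. If $s$ is in class $l$, the leading variable of $\ell_s$ is $z_l$, while $\ell_o$ involves none of $z_1,\dots,z_r$. Hence the exponent of $z_l$ in the leading monomial of $P_v$ is $\nu_l(v)$.

If $Q_{v,i}\neq0$, the corresponding exponent for $P_vQ_{v,i}$ lies between $\nu_l(v)$ and $\nu_l(v)+2K$. Because $V$ is separated, the nonzero summands have distinct leading monomials, and the largest of these could not cancel. Therefore $Q_{v,i}=0$ for all $v\in V$ and $i\leq2K$.

Fix $v\in V$ and condition on $u^1=v$, an event to which both measures give the same mass. Under $\mu$, the urn $u^0$ is deterministic. Under $\mu'$, it has the same expected $\tilde e_i$ for all $i\leq2K$. The outcome of action $a_j$ is constant on class $j$, so $\tilde e_i$ is just the polynomial $e_i$ for the other $K-1$ actions. By Lemma 2, $u^0$ equals the same deterministic urn under $\mu'$. Thus $\mu$ and $\mu'$ agree on $\{\nu_j=M\}$.

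[Step 4: Removal.] Delete this common part from both measures. The remainders satisfy the hypotheses of the claim, and $\nu_j$ takes one value fewer. Repeating the argument proves the claim. ■

**Proof of Theorem 3.** Label the profiles $00,11,01,10$, in this order, and let
$$\Psi=X_{00}+X_{11}-X_{01}-X_{10}.$$
As $z$ ranges over complex vectors, $(\ell_s)_s$ fills the hyperplane $\Psi=0$. By Lemma 1, $\pi$ and $\pi'$ are equivalent if and only if $F_\pi=F_{\pi'}$ on this hyperplane, that is, if and only if $\Psi$ divides $F_\pi-F_{\pi'}$.

*Part 1.* Let $\pi$ be $m$-round and let $\pi'$ be equivalent to it. Put $\omega=\exp(2\pi\mathrm i/m)$ and take $j\in\{3,4\}$. Since $m\geq5$, the points $1,\omega,\omega^2,\omega^j$ are distinct and in cyclic order on the unit circle. The chord from $1$ to $\omega^2$ therefore crosses the chord from $\omega$ to $\omega^j$. So there are $p,q\in(0,1)$ with
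$$p+(1-p)\omega^2=q\omega+(1-q)\omega^j.$$
Both of the points
$$Y=(p,\ 1-p,\ q,\ 1-q),\qquad Z=(p,\ (1-p)\omega^2,\ q\omega,\ (1-q)\omega^j)$$
lie on $\Psi=0$. Roundness gives $F_\pi(Y)=F_\pi(Z)$, and hence $F_{\pi'}(Y)=F_{\pi'}(Z)$. Taking real parts,
$$\sum_u\pi'(u)\,Y^u\Big(1-\operatorname{Re}\,\omega^{2u_{11}+u_{01}+ju_{10}}\Big)=0.$$
Every term is nonnegative, and $Y^u>0$. Thus $m$ divides $2u_{11}+u_{01}+ju_{10}$ on the support of $\pi'$. Subtracting the conclusions for $j=3$ and $j=4$ shows that $m$ divides $u_{10}$. Relabeling outcomes gives the same for the other three entries.

*Part 2.* Define
$$\Phi=\prod_{\omega_1^m=\omega_2^m=\omega_3^m=1}\big(X_{00}+\omega_1X_{11}-\omega_2X_{01}-\omega_3X_{10}\big).$$
Let $\pi$ be $m$-round and let $\pi'$ be equivalent to it. By part 1, $F_\pi-F_{\pi'}$ is unchanged when any variable is multiplied by an $m$-th root of unity. Being divisible by $\Psi$, it is divisible by every factor of $\Phi$. These $m^3$ factors are pairwise nonproportional. Since $F_\pi-F_{\pi'}$ has degree at most $N<m^3$, it is zero.

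*Part 3.* The polynomial $\Phi$ has real coefficients, because conjugation permutes its factors. Multiplying $X_{11}$, $X_{01}$ or $X_{10}$ by an $m$-th root of unity also permutes its factors, so the exponents of these variables are multiples of $m$. By homogeneity, so are those of $X_{00}$. Hence $X_{00}^{N-m^3}\Phi=F_\eta$ for a nonzero signed measure $\eta$ on the $m$-round urns. Its total mass is $\Phi(1,1,1,1)=0$. If $\pi$ charges all these urns, then for small $\epsilon>0$ the measure $\pi+\epsilon\eta$ is a different, equivalent belief. ■

The lower bound rests on a local version of the dimension count in Remark 1.

**Lemma 4.** *Suppose $\pi$ is identified up to period $n$, and let $w$ be an urn with $0\leq N-|w|\leq n$. Then at most $(n+1)^r$ urns in the support of $\pi$ satisfy $u\geq w$.*

*Proof.* Put $h=N-|w|$. The forms $\ell_s$ lie in the span of $\ell_o$ and the $r$ differences $z_{a,x}-z_{a,o_a}$. Hence the polynomials $P_u=P_wP_{u-w}$, for $u\geq w$, lie in a space of dimension at most $\binom{h+r}r\leq(n+1)^r$.

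If the support contained more such urns, there would be a nonzero signed measure $\eta$ on them with $\sum_u\eta(u)P_u=0$. Evaluating at a point where every $\ell_s=1$ shows that $\eta$ has total mass zero. So $\pi+\epsilon\eta$ is a belief equivalent to $\pi$ for small $\epsilon>0$.

Under a belief $\mu$, the probability that the first $k$ profiles are $s^1,\dots,s^k$ is
$$\frac{\partial_{s^1}\cdots\partial_{s^k}F_\mu(\mathbf 1)}{N(N-1)\cdots(N-k+1)}.$$
Identification up to period $n$ therefore forces all derivatives of $F_\eta$ of order at most $n$ to vanish at $\mathbf 1$. The same is then true of $F_\eta/X^w$. But this is a nonzero polynomial of degree $h\leq n$, a contradiction. ■

**Proof of Theorem 4.** Let $\pi'$ be identified up to period $n\geq2D$, and let $U$ be its support. Then $d(\zeta_N,\pi')\geq\mathbb E_{\zeta_N}d(u,U)$, so it suffices to bound this expectation. A *box of side $H$* is a set of urns of size $N$ in which each coordinate is confined to an interval of length $H$.

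[Step 1: A covering estimate.] Put $l=\lfloor n/(2D)\rfloor\geq n/(4D)$. Partition the urns of size $N$ into cells according to the values $\lfloor u_s/l\rfloor$, $s\neq o$. If $w$ is the coordinatewise minimum of a cell, then $N-|w|\leq2(D-1)l\leq n$. By Lemma 4, each cell contains at most $(2n)^r$ members of $U$.

Let $\mu$ be a measure of mass at least $m_0>0$, concentrated on a box of side $H\geq n$, with $\mu(u)\leq BH^{-(D-1)}$ for every $u$. Let $R\leq n$. The members of $U$ within distance $R$ of the box lie in a box of side $3H$. That box meets at most
$$(3H/l+2)^{D-1}\leq(14DH/n)^{D-1}$$
cells. Each urn is within distance $R$ of at most $(2R+1)^{D-1}$ urns. Since $D-1-r=\alpha(D-1)$, we obtain
$$\mu\{u:d(u,U)\leq R\}\leq B\,2^r(14D)^{D-1}\Big(\frac{2R+1}{n^\alpha}\Big)^{D-1}.$$
Take $R$ to be a sufficiently small multiple of $n^\alpha$. For large $n$ the right side is then at most $m_0/2$. Thus there are $c_1>0$ and $n_1$, depending only on $B$, $m_0$ and the outcome sets, such that
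$$\int d(u,U)\,d\mu(u)\geq c_1n^\alpha\qquad\text{for }n\geq n_1.\tag{3}$$

[Step 2: Full support.] Choose $\varepsilon>0$ so that $\theta\{p:\min_sp_s\geq\varepsilon\}>0$, and fix $p$ in this set. Let $\mu$ be the multinomial law with parameters $(N,p)$, restricted to $\{u:\max_s|u_s-Np_s|\leq2\sqrt N\}$. This is a box of side $H=4\sqrt N\geq n$. Its mass is at least $3/4$, since $\sum_s\operatorname{Var}(u_s)\leq N$.

If $n_0$ is large, then $N\geq n_0^2$ ensures $u_s\geq\varepsilon N/2$ throughout the box. By Stirling's inequalities and $\prod_s(Np_s/u_s)^{u_s}\leq1$,
$$\mu(u)\leq\frac{e\sqrt N}{\prod_s\sqrt{u_s}}\leq BH^{-(D-1)},$$
where $B$ depends only on $\varepsilon$ and $D$. Apply (3) and integrate over these $p$. This proves the first statement.

[Step 3: An absolutely continuous part.] Truncating the density gives a nonzero measure $\theta_0\leq\theta$ that is also dominated by the uniform probability on $\Delta(S)$. Let $\mu$ be the $\theta_0$-mixture of the multinomial laws. Under the uniform prior, all $\binom{N+D-1}{D-1}$ urns are equally likely. Hence $\mu(u)\leq(D-1)!\,N^{-(D-1)}$. Moreover, $\mu\leq\zeta_N$, and the mass of $\mu$ does not depend on $N$. Apply (3) with $H=N$. ■

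It remains to construct the code described in the Introduction. Below, $\|\cdot\|$ is the maximum norm.

**Lemma 5.** *For each $\lambda\geq1$ there is a constant $C$ with the following property. Let $g$ be a positive integer, let $H\geq1$, and suppose $N\geq CgH^\alpha$. Let $\mathcal B$ be a set of urns of size $N$ such that*
$$\|u-v\|\leq H+\lambda\|\nu(u)-\nu(v)\|\qquad\text{for all }u,v\in\mathcal B.\tag{4}$$
*Then there is a set $U$ of urns of size $N$ such that:*

1. *$d(u,U)\leq CgH^\alpha$ for every $u\in\mathcal B$;*
2. *$\nu$ is injective on $U$, and every coordinate of $\nu(v)$, $v\in U$, is an odd multiple of $g$.*

*Proof.* Put
$$C_1=2+(\lambda+1)(D+1),\qquad C_0=C_1^{(D-1-r)/r},\qquad C=4C_0(D+1).$$
Let $J=\lceil C_0H^\alpha\rceil$ and $R=2gJ$. Then $(D+1)R\leq CgH^\alpha\leq N$. Let $M=\lfloor N/R\rfloor-D$ and $\rho=N-RM$, so that $DR\leq\rho<(D+1)R$.

For each $u\in\mathcal B$, choose an urn $q(u)$ of size $M$ with $Rq(u)\leq u$. This is possible because $\sum_s\lfloor u_s/R\rfloor>N/R-D\geq M$. The remainder $u-Rq(u)$ is an urn of size $\rho$. Let $\mathcal Q$ be the set of the chosen $q(u)$.

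Suppose $\nu(q(u))=\nu(q(v))$. Then $\|\nu(u)-\nu(v)\|\leq\rho$, and (4) gives
$$\|q(u)-q(v)\|\leq\frac{H+(\lambda+1)\rho}R\leq C_1H^{1-\alpha}-1.$$
An urn of size $M$ with a given value of $\nu$ is determined by $D-1-r$ of its coordinates: omit $o$ and one profile from each class. So the number of members of $\mathcal Q$ sharing a value of $\nu$ is at most
$$(C_1H^{1-\alpha})^{D-1-r}=(C_0H^\alpha)^r\leq J^r.$$
Here we used $(1-\alpha)(D-1-r)=\alpha r$.

We can therefore give each $q\in\mathcal Q$ a label $\kappa(q)\in\{g,3g,\dots,(2J-1)g\}^r$, so that distinct members with the same value of $\nu$ receive distinct labels. The entries of a label sum to less than $rR\leq\rho$. Choose an urn $w(q)$ of size $\rho$ with $\kappa_j(q)$ balls in class $j$ and its remaining balls at $o$. Set
$$U=\{Rq+w(q):q\in\mathcal Q\}.$$

The urns $u$ and $Rq(u)+w(q(u))$ have at least $N-\rho$ balls in common, which proves part 1. Next,
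$$\nu(Rq+w(q))=R\nu(q)+\kappa(q).$$
Its coordinates are odd multiples of $g$, because $R$ is an even multiple of $g$. Since $0<\kappa_j(q)<R$, this vector determines both $\nu(q)$ and $\kappa(q)$, and hence $q$. This proves part 2. ■

**Proof of Theorem 5.** By Theorem 1, $\Delta_N\leq N$ always, so we may assume that $N$ is large. Suppose $U$ is a nonempty separated set. Moving each urn to a nearest member of $U$ produces a belief supported in $U$, which is identified by Theorem 2. Hence
$$\Delta_N(\pi)\leq\mathbb E_\pi d(u,U).\tag{5}$$

*Part 1.* Apply Lemma 5 to the set of all urns of size $N$, with $H=N$, $\lambda=1$ and $g=2K+1$. The size condition holds for large $N$ because $\alpha<1$. The resulting set is separated, and (5) gives the bound.

*Part 2.* Let $\Theta$ be the support of the prior. We first check that, for some $\lambda\geq1$,
$$\|p-p'\|\leq\lambda\|\nu(p)-\nu(p')\|\qquad\text{for all }p,p'\in\Theta.\tag{6}$$
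This is trivial if $\Theta$ is a single point. For a product distribution,
$$p_{a_j}(x_j)=\frac{\nu_j(p)}{1-\sum_{i:\,a_i<a_j}\nu_i(p)}.$$
The denominator equals $\prod_{a<a_j}p_a(o_a)\geq\varepsilon^K$. So the margins of $p$, and therefore $p$ itself, are Lipschitz functions of $\nu(p)$ on $\Theta$. This proves (6).

Let $k^*$ be the least integer with $2^{k^*}\geq\ln N$. For $0\leq k\leq k^*$, define
$$\mathcal B_k=\{u:\ |u|=N,\ \|u-Np\|\leq2^k\sqrt N\text{ for some }p\in\Theta\}.$$
By (6) and the inequality $\|\nu(f)\|\leq D\|f\|$, the set $\mathcal B_k$ satisfies (4) with
$$H_k=2^{k+1}(1+\lambda D)\sqrt N.$$
Put $g_k=2^k(2K+1)$. Then $g_kH_k^\alpha=O(4^kN^{\alpha/2})$, which is $o(N)$ uniformly in $k\leq k^*$. Lemma 5 therefore provides sets $U_k$ and a constant $C'$ such that
$$d(u,U_k)\leq C'4^kN^{\alpha/2}\qquad\text{for all }u\in\mathcal B_k.$$

The union $U=\bigcup_{k\leq k^*}U_k$ is separated. Indeed, all values of $\nu$ on $U$ lie in $(2K+1)\mathbb Z^r$, and $\nu$ is injective on each $U_k$. Values from different $U_k$ are distinct, because $\nu_1/(2K+1)$ is an odd multiple of $2^k$ on $U_k$.

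Hoeffding's (1963) inequality says that a binomial variable with $N$ trials differs from its mean by more than $t\sqrt N$ with probability at most $2e^{-2t^2}$. Conditioning on $p$ gives $\zeta_N(u\notin\mathcal B_k)\leq2De^{-2\cdot4^k}$. Hence
$$\mathbb E_{\zeta_N}d(u,U)\leq C'N^{\alpha/2}\Big(1+2D\sum_{k\geq1}4^ke^{-2\cdot4^{k-1}}\Big)+2DNe^{-2(\ln N)^2}=O(N^{\alpha/2}).$$
Now apply (5). ■
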